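\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newenvironment{pf}[1]{\par\noindent{\bf Proof of #1:}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Model-Free Prescribed-Time Stabilization of Linear Interconnected Systems by Controllers with Different Blow-Up Functions and Drifting Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prescribed-time controllers designed one subsystem at a time are known to work together when the couplings obey a small-gain or structural condition. We show that for linear interconnected systems with coefficients analytic on the closed prescribed interval, neither such a condition nor a model is needed. We construct first-order linear time-varying output-feedback controllers with polynomially bounded coefficients. Each depends on the plant only through the numbers of local inputs and outputs. Each control station operates at the rate of its own power-law blow-up function, with distinct exponents taken from a common interval. Each also runs on its own unknown analytic clock, and the clocks need to agree only on the terminal instant. These controllers achieve prescribed-time exponential convergence if and only if the plant satisfies a cut condition. The same condition is necessary for continuous nonlinear decentralized controllers designed from an exact model. The order, zeros, coupling strengths, and number of stations are arbitrary. The controllers also locally stabilize nonlinear systems whose linearization is such a plant. For jointly controllable, jointly observable, strongly connected time-invariant plants, only one station needs to know the terminal time. Among linear controllers, the order and the range of gain exponents are optimal. These are existence results: measurements are noise-free, and the overshoot can be very large.
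\end{abstract}

\section{Introduction}

A prescribed-time controller brings the state to the origin at an instant $T$ fixed beforehand, whatever the initial condition. Since \cite{SWHK}, this has mostly been done with gains built from a blow-up function, typically a power of $1/(T-t)$; see \cite{KKK,ZS,ZZD} and the survey \cite{SYL}. For closed loops of linear growth, a gain with divergent integral is unavoidable \cite{ACVC}. A further question arises when the system is operated by several control stations, each of which sees only its own output. Will controllers that were designed separately still meet the deadline once they interact through the plant?

Two kinds of answers are available:
\begin{itemize}
\item Gain conditions: Krishnamurthy, Khorrami, and Tzes \cite{KKT} study interconnections of prescribed-time input-to-state stable systems whose blow-up functions differ, so that no common time scale exists. They prove convergence for cascades and, under a small-gain or diagonal stability condition, for feedback interconnections. Their main tool is that prescribed-time exponential decay dominates polynomially bounded growth.
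\item Structural conditions: When the subsystems have a known normal form and the couplings enter in a prescribed way, local high-gain controllers can dominate the couplings (e.g., \cite{YWS}).
\end{itemize}
Both require substantial knowledge of the plant. Even with one station, the recent designs of \cite{ZF}, which cover all controllable and observable time-invariant systems, compute their gains from the model and leave model uncertainty to future work.

The asymptotic theory suggests that less knowledge might suffice. For a known linear plant, fixed modes obstruct time-invariant decentralized control \cite{WD,CM}. Time-varying control leaves only obstructions caused by missing signal paths and by a lack of controllability or observability \cite{KHY,AM,GA}. For an unknown plant with one station, a nonlinear adaptive controller needs only the order of some stabilizing compensator \cite{Mar}. A linear periodic controller can handle a given finite \cite{KPT} or compact \cite{Mil} set of plants. These results do not provide exact convergence at a deadline for an unknown plant.

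In this paper, we settle the question for linear plants with analytic coefficients. We construct one family of first-order linear controllers, indexed by the exponent of a blow-up function. Suppose that the stations pick distinct exponents from a common interval and run their controllers on unknown analytic clocks that agree only on the instant $T$. Then the closed loop converges at $T$ whenever any continuous decentralized controllers could make it do so (Theorem~\ref{thm:main}). To our knowledge, a single linear controller that achieves this for all controllable and observable plants, with no bound on their order or parameters, is new even for one station.

The difference between the blow-up functions, which is the main difficulty in \cite{KKT}, is what makes the construction work. Every station alternates between short bursts of probing and long phases in which it acts as a memoryless relay. Because the rates differ, the fastest station in each strongly connected component meets a suitable combination of relays often enough, and its bursts rarely collide with those of the others. No station needs to know whether it is the fastest.

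Several ingredients have earlier sources. Multiplication by unknown Markov parameters through probing is used in \cite{Mil}, and removing an unknown sign by squaring is familiar from extremum seeking \cite{SK}. Relays that make a plant controllable and observable from one station go back to \cite{CM,AM}. Sharing a medium without synchronization through fixed sparse schedules is the idea of \cite{MM}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:design} constructs the controllers and proves the supporting lemmas. Section~\ref{sec:main} contains the main theorems, a local extension to nonlinear systems, a version in which only one station knows $T$, and three impossibility results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

The prescribed time is $T>0$, and $|\cdot|$ denotes the Euclidean norm or the induced matrix norm. We fix a design parameter $\kappa>0$ and write
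\begin{align}
\xi(t)=\frac{T}{T-t},\qquad \mu(t)=\xi(t)^\kappa,\qquad \bar k=1+2\kappa .
\end{align}
The interconnected system, or plant, is
\begin{align}
\dot x=A(t)x+\sum_{i=1}^N B_i(t)u_i,\qquad y_i=C_i(t)x,
\label{eq:plant}
\end{align}
where $x\in\RR^n$. Station $i$ measures $y_i\in\RR^{p_i}$ and applies $u_i\in\RR^{m_i}$. Throughout, $A$, $B_i$, and $C_i$ are real analytic on a neighborhood of $[0,T]$.

Let $\Phi_A$ be the transition matrix of $A$. For $S\subseteq\{1,\ldots,N\}$, define
\begin{align}
\cR_S&=\sum_{i\in S,\ t\in[0,T]}\operatorname{im}\Phi_A(T,t)B_i(t),\\
\cN_S&=\bigcap_{i\in S,\ t\in[0,T]}\ker C_i(t)\Phi_A(t,T),
\end{align}
with $\cR_\emptyset=\{0\}$ and $\cN_\emptyset=\RR^n$. These are the reachable and unobservable subspaces of the stations in $S$. By analyticity, they do not change if $t$ is restricted to a subinterval of positive length. We write $\cR_i$ and $\cN_i$ when $S=\{i\}$, and $S^c$ for the complement of $S$.

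\begin{definition}
Cut Condition: The plant satisfies the cut condition if there is no $S\subseteq\{1,\ldots,N\}$ for which $\cR_S$ is a proper subspace of $\cN_{S^c}$.
\end{definition}

The condition fails when the stations in $S$ cannot signal to the others and some state is invisible to the others and unreachable for $S$. For time-invariant plants, obstructions of this type are classical \cite{KHY,AM,GA}.

\begin{definition}
Irreducible Plant: The graph of the plant has an edge $i\to i'$ between distinct stations when $\cR_i\not\subseteq\cN_{i'}$. The plant is irreducible if this graph is strongly connected, $\cR_{\{1,\ldots,N\}}=\RR^n$, and $\cN_{\{1,\ldots,N\}}=\{0\}$.
\end{definition}

Irreducible plants satisfy the cut condition. For $N=1$, both notions mean controllability and observability on $[0,T]$.

\begin{definition}
Clock: A clock is a function $\theta$, real analytic on a neighborhood of $[0,T]$, with $\dot\theta>0$ on $[0,T]$ and $\theta(T)=0$.
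\end{definition}

Thus $-\theta(t)$ is a station's estimate of the time to go. The exact clock is $t-T$. No bound on the rate error is assumed to be known.

\begin{definition}
\label{def:es}
Prescribed-Time Exponential Stability of Order $\kappa$ (PT-ES$_\kappa$): A linear system with continuous coefficients on $[0,T)$ and transition matrix $\Psi$ is PT-ES$_\kappa$ if for all $\epsilon,\lambda>0$ there is a constant $K$ such that
\begin{align}
|\Psi(t,s)|\le K e^{\epsilon\mu(s)-\lambda[\mu(t)-\mu(s)]},\quad 0\le s\le t<T.
\label{eq:es}
\end{align}
\end{definition}

In the time variable $\mu$, this is a nonuniform exponential contraction in the sense of \cite{BV}. The state $X$ of a PT-ES$_\kappa$ system satisfies
\begin{align}
|X(t)|\le K|X(0)|e^{-\xi(t)^\kappa}.
\label{eq:decay}
\end{align}
Since $\xi(t)=1+\int_0^t\xi(s)^2ds/T$, the case $\kappa=1$ gives prescribed-time exponential convergence in the sense of \cite{KKT}.

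\begin{remark}
\label{rem:A0}
The change of variables $x\mapsto\Phi_A(T,t)x$ is analytic and bounded, and so is its inverse. It turns \eqref{eq:plant} into a plant with $A=0$ and the same subspaces $\cR_S$ and $\cN_S$. We use it whenever we assume $A=0$.
\end{remark}

Below, $K$ and $c$ denote positive constants that may change from line to line. They may depend on the plant, the clocks, and the design parameters, but not on time or on the stage and relay indices introduced next. The same applies to the constants implied by $O(\cdot)$ and by $\asymp$, which denotes equality up to constant factors.

\section{Plant-Independent Controllers and Their Contraction Properties}
\label{sec:design}

Consider a station with $m$ inputs and $p$ outputs that has chosen an exponent $k\in(1+\kappa,\bar k)$. In its local time $\theta<0$, its controller is
\begin{align}
\frac{dz}{d\theta}=a(\theta)z+\ell(\theta)y,\quad u=g(\theta)z+D(\theta)y,\quad z\in\RR .
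\label{eq:module}
\end{align}
The coefficients will be smooth, will depend only on $(\kappa,k,m,p)$, and will satisfy
\begin{align}
|a(\theta)|\le|\theta|^{-\bar k},\qquad |\ell(\theta)|,\ |g(\theta)|,\ |D(\theta)|\le1 .
\label{eq:bounds}
\end{align}

Fix a smooth function $\rho:\RR\to[0,2]$ with support in $(0,1)$ and integral one. Let $P_1,P_2,\ldots$ list all $m\times p$ polynomial matrices with rational coefficient matrices whose norms sum to at most one. Then $|P_\nu|\le1$ on the complex unit disc. For integers $j\ge3$, put
\begin{align}
\tau_j&=\lceil\sqrt{\log j}\,\rceil, & q_j&=\lceil\log\tau_j\rceil,\nonumber\\
\eta_j&=e^{-j^3}, & h_j&=4j^32^{-\bar kj}.
\end{align}
Let $r_j$ be the largest integer $r\le j$ such that $\sup|\rho^{(l)}|\le2^j$ for all $l\le r$. The sequences $\tau_j$, $q_j$, and $r_j$ all tend to infinity.

The interval $[-2^{-j},-2^{-j-1}]$ of local time is called \emph{stage} $j$. A \emph{slot} is a subinterval $[\theta_0,\theta_0+h_j]$, and the pulse of order $r$ on that slot is
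\begin{align}
\rho_r(\theta)=\frac{(-1)^r}{(r!)^2h_j^{r+1}}\,\rho^{(r)}\Big(\frac{\theta-\theta_0}{h_j}\Big).
\end{align}
For smooth $f$, integration by parts gives
\begin{align}
\int\rho_rf\,d\theta=\frac1{(r!)^2}\int_0^1\rho(s)f^{(r)}(\theta_0+h_js)\,ds .
\label{eq:parts}
\end{align}
Stage $j$ is organized as follows.
\begin{itemize}
\item A \emph{step} is specified by orders $r,r'\in\{0,\ldots,r_j\}$, standard basis vectors $\mathbf e\in\RR^m$ and $\mathbf f\in\RR^p$, and a sign. It takes five consecutive slots. In each slot, all coefficients vanish except the following one:
\begin{align*}
&\text{1) } a=-2j^3\rho_0, &&\text{2) } \ell=\eta_j\rho_{r'}\mathbf f^\top,\\
&\text{3) } a=2j^3\rho_0, &&\text{4) } g=\pm j^{-1}\eta_j\rho_r\mathbf e,\\
&\text{5) } a=-2j^3\rho_0.
\end{align*}
\item A \emph{sweep} runs through all $(r,\mathbf e,r',\mathbf f)$ in a fixed order. For each of them, it performs the step with sign $+$ and then the step with sign $-$.
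\item A \emph{burst} consists of $j^2\tau_j$ consecutive sweeps. A \emph{busy window} is a burst with one extra slot at each end.
\item The stage is divided into $\lceil2^{(k-1)j}\rceil$ equal \emph{frames}. Each frame begins with a busy window, and the remainder is its \emph{idle phase}. In the idle phase,
\[
a=-2^{\bar kj},\qquad \ell=0,\qquad g=0,\qquad D=P_\nu(\theta).
\]
The \emph{relay index} $\nu$ cycles through $1,\ldots,q_j$ from one frame to the next.
\end{itemize}
In the two extra slots, $\ell=0$ and $g=0$, and $a$ and $D$ are given by the formulas of the adjacent idle phase multiplied by a smooth cutoff with values in $[0,1]$. This schedule is used for $j\ge j_0$, and all coefficients vanish for $\theta\le-2^{-j_0}$.

A busy window has $10mp(r_j+1)^2j^2\tau_j+2$ slots. Since $k<\bar k$, we can choose $j_0$ so that for $j\ge j_0$ its length is at most $j^82^{-\bar kj}$ and at most half a frame, and so that $\eta_j2^jh_j^{-j-1}\le1$. Then \eqref{eq:bounds} holds. Moreover, $a\le0$ outside the busy windows, and
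\begin{align}
\int|a|\,d\theta\le j^8\quad\text{over each busy window of stage } j .
\label{eq:window}
\end{align}

\begin{definition}
Standard Closed Loop: Each station $i$ applies \eqref{eq:module} to the plant with its own clock $\theta_i$ and its own exponent $k_i\in(1+\kappa,\bar k)$, the exponents being pairwise distinct. That is,
\begin{align}
\dot z_i&=\dot\theta_i\,[a_i(\theta_i)z_i+\ell_i(\theta_i)y_i],\nonumber\\
u_i&=g_i(\theta_i)z_i+D_i(\theta_i)y_i .
\label{eq:loop}
\end{align}
The closed-loop state is $X=(x,z_1,\ldots,z_N)$, and the list of relays of station $i$ is denoted by $P_{i,\nu}$.
\end{definition}

Near $T$, station $i$ runs through frames at a rate $\asymp\xi(t)^{k_i}$, which is its blow-up function. By \eqref{eq:bounds}, $|u_i|\le K|X|$, so any decay estimate for $X$ also holds for the inputs.

The first two lemmas reduce the analysis to irreducible plants.

\begin{lemma}
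\label{lem:cascade}
A block triangular linear system with PT-ES$_\kappa$ diagonal blocks and bounded continuous off-diagonal blocks is PT-ES$_\kappa$.
\end{lemma}
\begin{pf}{Lemma~\ref{lem:cascade}}
By induction, it suffices to treat two blocks. The off-diagonal block of the transition matrix is $\int_s^t\Psi_1(t,r)M(r)\Psi_2(r,s)\,dr$ with $M$ bounded. Apply \eqref{eq:es} to $\Psi_1$ with $(\epsilon,\lambda)$ and to $\Psi_2$ with $(\epsilon,\lambda+\epsilon)$. The integrand is then at most $Ke^{2\epsilon\mu(s)-\lambda[\mu(t)-\mu(s)]}$, and the interval has length at most $T$.
\end{pf}

\begin{lemma}
\label{lem:blocks}
Under the cut condition and with $A=0$, the standard closed loop is block triangular in suitable constant coordinates. Its off-diagonal blocks are bounded. Each diagonal block is the standard closed loop of an irreducible plant, possibly of dimension zero.
\end{lemma}
\begin{pf}{Lemma~\ref{lem:blocks}}
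Order the strongly connected components $I_1,\ldots,I_L$ of the graph so that no edge leaves $S_l=I_1\cup\cdots\cup I_l$, and let $S_0=\emptyset$. Then $\cR_{S_l}\subseteq\cN_{S_l^c}$, and the cut condition forces equality. Call this subspace $Y_l$, so that $\{0\}=Y_0\subseteq\cdots\subseteq Y_L=\RR^n$. Choose coordinates $x=(x^1,\ldots,x^L)$ in which $Y_l=\{x:x^{l+1}=\cdots=x^L=0\}$.

For $i\in I_l$, the blocks of $B_i$ after the $l$th vanish, and the blocks of $C_i$ before the $l$th vanish. Hence the closed loop is block triangular in the groups $(x^l,(z_i)_{i\in I_l})$. The off-diagonal blocks do not involve any $a_i$ and are bounded.

The $l$th diagonal block is the closed loop of the plant formed by the $l$th blocks $B_i^l$, $C_i^l$, $i\in I_l$. For $i,i'\in I_l$ we have $C_{i'}(t)B_i(s)=C^l_{i'}(t)B^l_i(s)$, so the graph of this plant is strongly connected. It is jointly controllable because $Y_l=Y_{l-1}+\cR_{I_l}$. It is jointly observable because $Y_l\cap\cN_{I_l}=Y_{l-1}$.
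\end{pf}

For a tuple $\nu=(\nu_2,\ldots,\nu_N)$ of relay indices, let
\begin{align}
A_\nu(t)=\sum_{i=2}^NB_i(t)P_{i,\nu_i}(\theta_i(t))C_i(t),\quad t\in[0,T].
\end{align}
If $N=1$, the tuple is empty and $A_\nu=0$. The next lemma adapts the theorem of Anderson and Moore \cite{AM} to our setting.

\begin{lemma}
\label{lem:relay}
For an irreducible plant with $A=0$ and any clocks, there is a tuple $\nu^*$ such that $\dot x=A_{\nu^*}x+B_1u_1$, $y_1=C_1x$ is controllable and observable on $[0,T]$.
\end{lemma}
\begin{pf}{Lemma~\ref{lem:relay}}
First allow arbitrary integrable gains $u_i=E_i(t)y_i$ for $i\ge2$. Among all $t_1<T$ and all gains on $[0,t_1]$, choose those for which the subspace $Z$ reachable from the origin at time $t_1$ through $u_1$ has the largest dimension. We claim that $Z=\RR^n$.

Take a simple path $1\to i_1\to\cdots\to i_r$, where $r\ge0$. Choose disjoint compact intervals $J_r,\ldots,J_1,J_0$ in $(t_1,T)$, occurring in this order. For $l\ge1$, let station $i_l$ use the gain $s_lH_l(t)$ on $J_l$, where $s_l\in\RR$ and $H_l$ is continuous. Let all other gains vanish after $t_1$, and let $\Phi_l$ be the transition matrix over $J_l$.

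The subspace reachable at the end of $J_0$ contains both $\Phi_1\cdots\Phi_rZ$ and $\cR_1$. By maximality, $\Phi_r^{-1}\cdots\Phi_1^{-1}\cR_1\subseteq Z$. Differentiating once in each $s_l$ at zero gives
\begin{align}
G_r\cdots G_1\cR_1\subseteq Z,\qquad G_l=\int_{J_l}B_{i_l}H_lC_{i_l}\,dt .
\end{align}
If $x\notin\cN_{i_l}$, then $C_{i_l}(t)x$ has only finitely many zeros in $J_l$. A row vector that annihilates $G_lx$ for all $H_l$ must therefore annihilate $B_{i_l}(t)$ on $J_l$. Hence the vectors $G_lx$ fill $\cR_{i_l}$ as $H_l$ varies. By induction along the path, every vector of $\cR_{i_r}$ has the form $G_r\cdots G_1x$ with $x\in\cR_1$. Thus $Z$ contains every $\cR_i$, which proves the claim.

Extending the gains by zero, we see that the determinant of the controllability Gramian on $[0,T]$ is not identically zero as a function of the gains. The dual plant, with input matrices $C_i(T-t)^\top$ and output matrices $B_i(T-t)^\top$, is also irreducible. So the same holds for the observability Gramian.

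Both determinants are continuous in the $L^1$ norm of the gains and analytic on every finite-dimensional space of gains. Gains $E_i$ that are polynomials in $\theta_i(t)$ are dense in $L^1$. For a large enough degree bound, the product of the two determinants is thus a nonzero analytic function of the polynomial coefficients. It cannot vanish at all rational points near the origin, and any such point where it is nonzero gives $\nu^*$.
\end{pf}

Call a frame of station 1 \emph{clean} if every other station stays within a single idle phase throughout it. Call it \emph{good} if, in addition, the relay indices of the other stations are $\nu^*$.

\begin{lemma}
\label{lem:frame}
Consider the standard closed loop of an irreducible plant with $A=0$. For all large $j$, the transition matrix over a clean frame in stage $j$ of station 1 has norm at most $K\tau_j$. Over a good frame, it has norm at most $Ke^{-c\tau_j}$.
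\end{lemma}
\begin{pf}{Lemma~\ref{lem:frame}}
During a clean frame, each $z_i$ with $i\ge2$ is decoupled from the other states. Since $|\theta_i|\asymp|\theta_1|$ and $\dot\theta_i\asymp\dot\theta_1$, it is multiplied by at most $\exp(-c2^{(\bar k-k_1)j})\le e^{-\tau_j}$. Outside the burst, $|z_1|$ does not increase and $|\dot x|\le K|x|$. It remains to estimate the map of $(x,z_1)$ over the burst.

Let $\nu$ be the tuple of relay indices, and let $\Phi_\nu$ be the transition matrix of $A_\nu$. In the variables $\tilde x=\Phi_\nu(T,t)x$ and $\theta=\theta_1(t)$, the plant during the burst is
\begin{align}
\frac{d\tilde x}{d\theta}=\tilde B(\theta)u_1,\qquad y_1=\tilde C(\theta)\tilde x,
\end{align}
where $\tilde B=\Phi_\nu(T,t)B_1(t)/\dot\theta_1(t)$ and $\tilde C=C_1(t)\Phi_\nu(t,T)$.

Because $|P_{i,\nu_i}|\le1$ on the unit disc, the matrices $A_\nu$ are holomorphic and uniformly bounded on one complex disc centered at $T$. Hence the change of variables and its inverse are uniformly bounded near $T$. Also, $\tilde B$ and $\tilde C$ are holomorphic and bounded by $K$ on a disc $|\theta|\le2\varrho$ that does not depend on $\nu$. By Cauchy's estimate, their $r$th derivatives are at most $Kr!\varrho^{-r}$ for $|\theta|\le\varrho$. Define the columns and rows
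\begin{align}
v=\frac{\tilde B^{(r)}(0)\mathbf e}{(r!)^2},\qquad w=\frac{\mathbf f^\top\tilde C^{(r')}(0)}{(r'!)^2}.
\end{align}
Sums over $v$ and $w$ below run over all labels $(r,\mathbf e)$ and $(r',\mathbf f)$ with $r,r'\le r_j$. Cauchy's estimate gives $\sum|v|\le K$ and $\sum|w|\le K$.

\emph{One step.} Let $\hat w=\int\rho_{r'}\mathbf f^\top\tilde C\,d\theta$ over slot 2 and $\hat v=\int\rho_r\tilde B\mathbf e\,d\theta$ over slot 4. Since $|\theta|\le2^{-j}$, \eqref{eq:parts} gives
\[
|\hat v-v|\le K2^{-j}\frac{(r+1)!\,\varrho^{-r-1}}{(r!)^2}\le K2^{-j},
\]
and likewise $|\hat w-w|\le K2^{-j}$. Slots 1, 3, and 5 multiply $z_1$ by $\eta_j^2$, $\eta_j^{-2}$, and $\eta_j^2$. Slot 2 adds $\eta_j\hat w\tilde x$ to $z_1$, and slot 4 adds $\pm j^{-1}\eta_j\hat vz_1$ to $\tilde x$. The step therefore acts on $(\tilde x,z_1)$ by
\begin{align}
&\begin{bmatrix}I\pm j^{-1}\hat v\hat w&\pm j^{-1}\eta_j\hat v\\ \eta_j\hat w&\eta_j^2\end{bmatrix}\nonumber\\
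&\qquad=\diag(I\pm j^{-1}vw,\,0)+O(2^{-j}).
\label{eq:step}
\end{align}

\emph{One sweep.} We use the following telescoping bound. If $|M_l|,|M_l'|\le1+s_l$ with $s_l\ge0$, then
\begin{align}
\Big|\prod M_l-\prod M_l'\Big|\le e^{\sum s_l}\sum|M_l-M_l'| .
\label{eq:telescope}
\end{align}
A sweep has $O(j^2)$ steps, and we can take $s_l=|v||w|+K2^{-j}$, so that $\sum s_l\le K$. The two signs combine to give
\[
(I-j^{-1}vw)(I+j^{-1}vw)=I-j^{-2}(vw)^2 .
\]
Since $wv$ is a scalar, $(vw)^2=v(wv)w=vv^\top w^\top w$. Hence
\begin{align}
\sum_{v,w}(vw)^2=VW,\quad V=\sum_vvv^\top,\quad W=\sum_ww^\top w .
\end{align}
The matrices $V$ and $W$ are positive semidefinite and bounded by $K$. The product of the factors $I-j^{-2}(vw)^2$ is $I-j^{-2}VW+O(j^{-4})$. By \eqref{eq:step} and \eqref{eq:telescope}, every sweep thus acts by
\[
\diag(e^{-VW/j^2},0)+O(j^{-4}).
\]

\emph{The burst.} Apply \eqref{eq:telescope} to the $j^2\tau_j$ sweeps with $s_l=K/j^2$. The burst acts by
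\begin{align}
\diag(e^{-\tau_jVW},0)+O(\tau_jj^{-2}e^{K\tau_j}).
\end{align}
Because $\tau_j=o(\log j)$, the error is at most $e^{-\tau_j}$ for large $j$. Put $H=V^{1/2}WV^{1/2}\ge0$. From $VWV^{1/2}=V^{1/2}H$ we obtain
\[
e^{-\tau VW}=I-\int_0^\tau V^{1/2}e^{-sH}V^{1/2}W\,ds .
\]
This has norm at most $1+K\tau$, which proves the first assertion.

Now let $\nu=\nu^*$. By Lemma~\ref{lem:relay} and analyticity, finitely many of the $v$ span $\RR^n$, and so do finitely many of the $w^\top$. Since $r_j\to\infty$, we have $V\ge cI$ and $W\ge cI$ for large $j$. Then $e^{-\tau VW}=V^{1/2}e^{-\tau H}V^{-1/2}$ has norm at most $Ke^{-c\tau}$, which proves the second assertion. If $n=0$, the blocks acting on $\tilde x$ are absent and the same estimates hold.
\end{pf}

The last lemma is needed only for Theorem~\ref{thm:offset}. A \emph{relation} among finitely many functions is a nonzero polynomial with constant real coefficients, in those functions and their derivatives, that vanishes identically.

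\begin{lemma}
\label{lem:generic}
There are analytic functions $\delta_1,\delta_2,\ldots:\RR\to[-1,1]$ such that, for every $L$ and all real $\alpha_l>0$ and $\beta_l$, the functions $f_l(t)=\delta_l(\alpha_lt+\beta_l)$, $l\le L$, satisfy no relation.
\end{lemma}
\begin{pf}{Lemma~\ref{lem:generic}}
We use a dimension count. Let
\[
\delta_l(\theta)=\sum_{s\ge0}2^{-s^2-2}(\zeta_{l,s}\cos s\theta+\zeta'_{l,s}\sin s\theta),
\]
with all coefficients independent and uniform on $[-1,1]$. Suppose that a relation exists, and take one, $\Pi$, of least degree. Choose a function $f_l$ that occurs in $\Pi$, and let $f_l^{(r)}$ be its highest derivative that occurs. The polynomial $\Pi'=\partial\Pi/\partial f_l^{(r)}$ is nonzero and has lower degree, so it is not a relation. After a shift of $t$, which only changes the $\beta$'s, we may assume that $\Pi'\ne0$ at $t=0$.

There are countably many choices of $L$, $l$, $r$, and bounds on the degree and order of $\Pi$, so fix one. Let $\pi\in\RR^d$ list the coefficients of $\Pi$ and the $\alpha$'s and $\beta$'s. Let $\zeta$ list the coefficients of $\delta_l$ with $s\le r+d$, and freeze all other random coefficients. Consider the $d+1$ equations
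\[
\frac{d^s\Pi}{dt^s}\Big|_{t=0}=0,\qquad s=0,\ldots,d .
\]
Their Jacobian with respect to $f_l^{(r)}(0),\ldots,f_l^{(r+d)}(0)$ is triangular with diagonal entries $\Pi'$. The map from $\zeta$ to $(f_l(0),\ldots,f_l^{(r+d)}(0))$ is affine. It is also onto, because the trigonometric polynomials of degree at most $r+d$ form the solution space of a linear differential equation of order $2(r+d)+1$.

Hence the solutions $(\zeta,\pi)$ with $\Pi'\ne0$ form a manifold of dimension $\dim\zeta-1$, whose projection to the $\zeta$ space has measure zero. In the full space of random coefficients, the exceptional set is the projection of a $\sigma$-compact set and is therefore measurable. By Fubini's theorem it has probability zero. Almost every choice of coefficients thus has the stated property.
\end{pf}

\section{Interconnections of Separately Designed Controllers}
\label{sec:main}

We first treat irreducible plants, in which every station lies in a feedback loop with every other, and then general plants.

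\begin{thrm}
\label{thm:irreducible}
Every standard closed loop of an irreducible analytic plant \eqref{eq:plant} is PT-ES$_\kappa$. For fixed exponents and clocks, the constant $K$ in \eqref{eq:es} can be chosen uniformly over any compact set of irreducible time-invariant plants of fixed dimensions.
\end{thrm}
\begin{pf}{Theorem~\ref{thm:irreducible}}
Assume $A=0$, and number the stations so that $k_1>\cdots>k_N$. Call the intervals $\{t:l\le\mu(t)\le l+1\}$, $l=1,2,\ldots$, \emph{epochs}. Consider an epoch with $l$ large, and write $\xi$ for the value of $\xi(t)$ at its left end.

Since $\dot\mu=\kappa\xi(t)^{1+\kappa}/T$, the epoch has length $\asymp\xi^{-1-\kappa}$. During it, each station is in a stage $j=\log_2\xi+O(1)$ and changes stage at most once. In real time, the frames and idle phases of station $i$ have length $\asymp\xi^{-k_i}$, and all busy windows have length $O(\xi^{-\bar k}\log^8\xi)$. Let $\tau$ be the smallest $\tau_j$ and $q$ the largest $q_j$ among these stages. Then all these $\tau_j$ are at most $\tau+1$, and $q=O(\log\tau)$. Put
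\[
F=\xi^{k_1-1-\kappa},\qquad F'=\xi^{k_2-1-\kappa},
\]
with $F'=1$ if $N=1$. The epoch meets $\asymp F$ frames of station 1 and $O(F')$ busy windows of the other stations.

\emph{Growth on subintervals.} The closed-loop matrix is bounded apart from the diagonal entries $\dot\theta_ia_i$. Hence
\[
\frac{d}{dt}|X|\le\Big(K+\sum_i\dot\theta_i\max\{a_i,0\}\Big)|X| .
\]
By \eqref{eq:window}, if a subinterval $[s,t]$ of the epoch meets $b$ busy windows, then
\begin{align}
\log|\Psi(t,s)|\le K(1+b\log^8\xi).
\label{eq:crude}
\end{align}
We always have $b=O(F)$, and $k_1-1-\kappa<\kappa$. Thus, uniformly over subintervals of the epoch,
\begin{align}
\log|\Psi(t,s)|\le o(\xi^\kappa).
\label{eq:peak}
\end{align}

\emph{Collisions are rare.} A busy window is shorter than a frame of station 1, so it meets at most two such frames. Therefore only $O(F')$ frames of station 1 are not clean or are cut by an end of the epoch. Each meets $O(1)$ busy windows. By \eqref{eq:crude}, together they contribute at most $KF'\log^8\xi$ to the logarithm of the norm.

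\emph{Good frames are frequent.} In a late epoch, all the $q_j$ exceed every entry of $\nu^*$. For $i\ge2$, any $2q$ consecutive frames of station $i$ in the epoch include $q$ consecutive frames of one stage, and hence a frame with relay index $\nu_i^*$. It follows that in any subinterval of the epoch of length at least $Kq\xi^{-k_i}$, complete idle phases of station $i$ with index $\nu^*_i$ fill at least a fraction $c/q$.

Apply this with $i=N$ to the whole epoch. Then apply it with $i=N-1$ to each of the idle phases obtained, and continue down to $i=2$. The length requirement holds at every step because $1+\kappa<k_N<\cdots<k_2$ and $q$ grows more slowly than any power of $\xi$. The final intervals fill a fraction at least $cq^{1-N}$ of the epoch. Each is much longer than a frame of station 1, and every such frame contained in one of them is good. So the epoch contains at least $cq^{1-N}F$ good frames. For $N=1$ this is immediate.

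\emph{Contraction over an epoch.} By Lemma~\ref{lem:frame}, the logarithm of the norm of the transition matrix over the epoch is at most
\begin{align}
-cq^{1-N}\tau F+KF\log\tau+KF'\log^8\xi .
\label{eq:balance}
\end{align}
Here $\tau\to\infty$ and $q=O(\log\tau)$, while $F'/F$ is a negative power of $\xi$. Thus \eqref{eq:balance} is at most $-F$ for late epochs, and $F\to\infty$.

Now fix $\epsilon,\lambda>0$. An interval $[s,t]$ consists of at least $\mu(t)-\mu(s)-2$ complete epochs and at most two partial ones. All late complete epochs contract by $e^{-\lambda}$. The partial epochs obey \eqref{eq:peak}, and the finitely many early epochs cost a constant factor. Hence
\[
|\Psi(t,s)|\le Ke^{\epsilon\mu(s)+\epsilon\mu(t)-\lambda[\mu(t)-\mu(s)]}.
\]
This is \eqref{eq:es} with $(2\epsilon,\lambda-\epsilon)$ in place of $(\epsilon,\lambda)$. As $\epsilon$ and $\lambda$ are arbitrary, the closed loop is PT-ES$_\kappa$.

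The plant entered the argument only through bounds on its coefficients on $[0,T]$ and on a complex disc about $T$, through the tuple $\nu^*$, and through a lower bound on $V$ and $W$ for $\nu^*$ at one finite order. For time-invariant plants, all of these remain valid under small perturbations of $(A,B_i,C_i)$. The uniformity assertion follows by compactness.
\end{pf}

\begin{thrm}
\label{thm:main}
For an analytic plant \eqref{eq:plant}, the following are equivalent.
\begin{enumerate}
\item[(i)] The plant satisfies the cut condition.
\item[(ii)] There are finite-dimensional controllers
\begin{align}
\dot z_i=F_i(t,z_i,y_i),\qquad u_i=U_i(t,z_i,y_i),
\end{align}
with fixed initial states and with $F_i$ and $U_i$ continuous for $t<T$, such that for every $x(0)$, all maximal closed-loop solutions exist on $[0,T)$ and satisfy $x(t)\to0$ as $t\to T$. These controllers may be nonlinear and may depend on the plant.
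\item[(iii)] For every $\kappa>0$, all pairwise distinct exponents $k_i\in(1+\kappa,1+2\kappa)$, and all clocks $\theta_i$, the closed loop with the plant-independent controllers \eqref{eq:loop} is PT-ES$_\kappa$. In particular,
\begin{align}
|X(t)|+\sum_i|u_i(t)|\le K|X(0)|e^{-\xi(t)^\kappa}.
\label{eq:final}
\end{align}
\end{enumerate}
\end{thrm}
\begin{pf}{Theorem~\ref{thm:main}}
By Remark~\ref{rem:A0}, we may assume $A=0$. Lemma~\ref{lem:blocks}, Theorem~\ref{thm:irreducible}, and Lemma~\ref{lem:cascade} show that (i) implies (iii). Clearly, (iii) implies (ii).

The remaining implication is the classical indistinguishability argument. Suppose that (ii) holds but $\cR_S$ is a proper subspace of $\cN_{S^c}$ for some $S$. Pick $d\in\cN_{S^c}\setminus\cR_S$ and a maximal closed-loop solution $(x,z)$. Keep its signals $z_i$ and $u_i$ for $i\in S^c$. With these inputs fixed, take a maximal solution $(x',(z_i')_{i\in S})$ of the remaining equations with $x'(0)=x(0)+d$. Then
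\[
x'(t)-x(t)\in d+\cR_S\subseteq\cN_{S^c}.
\]
The stations in $S^c$ thus see the same outputs as before, so we have obtained a second closed-loop solution. It cannot escape before $T$, by (ii). Both $x$ and $x'$ therefore tend to zero. This is impossible, since $d+\cR_S$ is closed and does not contain the origin.
\end{pf}

\begin{remark}
With $\kappa=1$, each station may draw its exponent independently and uniformly from $(2,3)$, and the exponents are distinct almost surely. The only unbounded coefficient of each controller is then $O(\xi^3)$, and the states and inputs converge prescribed-time exponentially.
\end{remark}

We next consider nonlinear systems. With $u=(u_1,\ldots,u_N)$, let
\begin{align}
\dot x&=A(t)x+\sum_iB_i(t)u_i+f_0(t,x,u),\nonumber\\
y_i&=C_i(t)x+f_i(t,x).
\label{eq:nonlinear}
\end{align}

\begin{thrm}
\label{thm:nonlinear}
Suppose that the linear part of \eqref{eq:nonlinear} is analytic and satisfies the cut condition. Suppose that $f_0,\ldots,f_N$ are continuous for $t<T$ and that, for some $\sigma>0$ and $d\ge0$,
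\[
|f_0|\le K\xi(t)^d(|x|+|u|)^{1+\sigma},\quad |f_i|\le K|x|^{1+\sigma}\ \ (i\ge1)
\]
whenever $|x|+|u|\le1$. Apply the controllers \eqref{eq:loop} with exponents and clocks as in Theorem~\ref{thm:main}(iii). Then every maximal solution with $|X(0)|$ sufficiently small exists on $[0,T)$ and satisfies \eqref{eq:final}.
\end{thrm}
\begin{pf}{Theorem~\ref{thm:nonlinear}}
We use the standard argument for stability in the first approximation (cf.\ \cite{BV}). The coefficients $\ell_i$, $g_i$, and $D_i$ are bounded. So while $|X|$ is below some fixed level, the closed loop is the linear one plus a term bounded by $K\xi^d|X|^{1+\sigma}$. Let $Y(t)=\sup_{s\le t}e^{\mu(s)}|X(s)|$. Variation of constants and \eqref{eq:es} with $\lambda=1$ and $\epsilon=\sigma/2$ give
\[
Y(t)\le K_1|X(0)|+KY(t)^{1+\sigma}\int_0^T\xi(s)^de^{-\sigma\mu(s)/2}ds
\]
for some constant $K_1$. The integral is finite and $Y$ is continuous. For small $|X(0)|$, it follows that $Y$ never exceeds $2K_1|X(0)|$. The solution therefore stays below the fixed level, exists on $[0,T)$, and satisfies \eqref{eq:final}.
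\end{pf}

The conclusion cannot be made global under these hypotheses, as $\dot x=\tanh u$ shows.

So far, the clocks agree on the terminal instant. For irreducible time-invariant plants, even this can be dropped if one station is designated in advance.

\begin{thrm}
\label{thm:offset}
Let the plant be time-invariant and irreducible. Let station 1 use \eqref{eq:module} with any exponent in $(1+\kappa,\bar k)$ and any clock. Let every other station use the bounded memoryless law
\begin{align}
u_i=\Delta_i(\alpha_it+\beta_i)\,y_i,
\label{eq:relay}
\end{align}
where the entries of $\Delta_2,\ldots,\Delta_N$ are distinct members of the sequence in Lemma~\ref{lem:generic}. Then the closed loop is PT-ES$_\kappa$ for all rates $\alpha_i>0$ and all offsets $\beta_i\in\RR$.
\end{thrm}
\begin{pf}{Theorem~\ref{thm:offset}}
For analytic gains $u_i=E_i(t)y_i$, $i\ge2$, let $\hat A=A+\sum_{i\ge2}B_iE_iC_i$, with transition matrix $\hat\Phi$. Following \cite{SM}, define
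\begin{align*}
M_0&=B_1, & M_{r+1}&=\dot M_r-\hat AM_r,\\
L_0&=C_1, & L_{r+1}&=\dot L_r+L_r\hat A .
\end{align*}
The $r$th derivatives of $\hat\Phi(T,t)B_1$ and $C_1\hat\Phi(t,T)$ are $\hat\Phi(T,t)M_r$ and $L_r\hat\Phi(t,T)$. By analyticity, $(\hat A,B_1,C_1)$ is controllable and observable on $[0,T]$ exactly when $[M_0,M_1,\ldots]$ and $[L_0^\top,L_1^\top,\ldots]$ both have rank $n$ at some $t\in[0,T]$.

The entries of these matrices are polynomials with constant coefficients in the entries of the $E_i$ and their derivatives. By Lemma~\ref{lem:relay} and Remark~\ref{rem:A0}, the rank conditions hold for some analytic gains. So the product of some $n\times n$ minor of the first matrix and some $n\times n$ minor of the second is a nonzero polynomial. By Lemma~\ref{lem:generic}, it does not vanish identically for the gains \eqref{eq:relay}, and by analyticity it is nonzero somewhere in $[0,T]$. Station 1 therefore faces a controllable and observable analytic plant, and Theorem~\ref{thm:irreducible} with $N=1$ applies.
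\end{pf}

Finally, we show that three features of the construction are needed for linear controllers: a controller state, a gain exponent $\bar k$ greater than one, and, for uniform convergence, a difference between the stations. In the next theorem, all controllers are linear and of finite order, have one input and one output, and have coefficients continuous on $[0,T)$.

\begin{thrm}
\label{thm:limits}
\begin{enumerate}
\item[(a)] No memoryless controller drives every state of the plant $\ddot y=u$ to zero at $T$.
\item[(b)] If all coefficients of a controller are $O(\xi(t))$, then there is a controllable and observable time-invariant plant with a state that it does not drive to zero at $T$.
\item[(c)] There is a compact set of irreducible time-invariant plants with two stations that has the following property. If both stations use the same controller on the same clock, then the maximum of $|\Psi(t,0)|$ over the set is at least one for every $t<T$.
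\end{enumerate}
\end{thrm}
\begin{pf}{Theorem~\ref{thm:limits}}
(a) With $u=D(t)y$, the closed-loop matrix has trace zero. Its transition matrix has determinant one and cannot tend to zero.

(b) Start the controller at zero. Since $\int_0^t\xi\,ds=T\log\xi(t)$, Gr\"onwall's inequality gives an integer $d\ge1$ such that $|u(t)|\le K\xi(t)^d\sup_{s\le t}|y(s)|$. Take the plant $y^{(d+1)}=\beta u$ with $\beta>0$, $y(0)=1$, and all other initial derivatives zero. Then
\[
|y(t)-1|\le\frac{\beta}{d!}\int_0^t(T-s)^d|u(s)|\,ds\le\beta K_1\sup_{s\le t}|y(s)|,
\]
where $K_1$ does not depend on $\beta$. For $\beta K_1\le1/3$, this gives $|y|\le3/2$ and hence $y\ge1/2$ on $[0,T)$.

(c) Take $x\in\RR^2$, $y_i=x_i$, and
\[
\dot x=\Lambda_\omega u,\quad\Lambda_\omega=\begin{bmatrix}0&1\\-1&2\cos\omega\end{bmatrix},\quad\omega\in[0,\pi].
\]
These plants are irreducible, and the eigenvalues of the matrices $\Lambda_\omega$ cover the unit circle. For complex $\lambda$, let $\chi(t,\lambda)$ be the response of the scalar plant $\dot\chi=\lambda u$, $y=\chi$, with $\chi(0)=1$ and the controller started at zero. It is entire in $\lambda$, and $\chi(t,0)=1$. By the maximum principle, for each $t$ there is a $\lambda$ with $|\lambda|=1$ and $|\chi(t,\lambda)|\ge1$.

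Choose $\omega$ and a complex vector $x_0\ne0$ with $\Lambda_\omega x_0=\lambda x_0$. Since the two controllers are identical, the solution with plant state $x_0$ and zero controller states has $x(t)=\chi(t,\lambda)x_0$. A real matrix has the same norm on real and complex vectors, so $|\Psi(t,0)|\ge1$.
\end{pf}

\begin{remark}
Since $\kappa>0$ is arbitrary, Theorems~\ref{thm:main} and \ref{thm:limits}(b) give an exact threshold. A linear controller with coefficients $O(\xi^{\bar k})$ that works for all controllable and observable single-input single-output time-invariant plants exists if and only if $\bar k>1$. By contrast, exponent one is attainable when the closed loop can be chosen freely \cite{ACVC}.
\end{remark}

\section{Illustrative Examples}
\label{sec:examples}

\subsection{Example 1: Couplings without Structure}
Consider the time-invariant subsystems
\begin{align}
\dot x_i=A_ix_i+B_iu_i+\sum_{l\ne i}A_{il}x_l,\qquad y_i=C_ix_i,
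\end{align}
where $x_i\in\RR^{n_i}$ and each $(A_i,B_i,C_i)$ is controllable and observable. When all $A_{il}$ vanish,
\begin{align}
\dim\cR_S\ge\sum_{i\in S}n_i\ge\dim\cN_{S^c}\quad\text{for every } S .
\label{eq:dims}
\end{align}
These inequalities are lower bounds on the ranks of matrices that are polynomial in the $A_{il}$. They therefore hold for all couplings outside an algebraic set that does not contain zero, and they imply the cut condition. By Theorem~\ref{thm:main}, the same controllers work for all sufficiently weak couplings and for almost all couplings of any size. The subsystems may be unstable and non-minimum phase, and any state of one subsystem may enter any equation of another.

The nonlinear feedback example of \cite{KKT} has two decoupled double integrators as its linearization. Theorem~\ref{thm:nonlinear} gives local convergence from the two position measurements alone. This remains true when the linear part is changed to any plant satisfying \eqref{eq:dims}. The design in \cite{KKT} is global, but it uses the model and the full local states.

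\subsection{Example 2: An Unstable Fixed Mode}
Consider the two-station plant
\begin{align}
\dot x_1&=x_1+u_2, & y_1&=x_1,\nonumber\\
\dot x_2&=x_3,\quad\dot x_3=u_1, & y_2&=x_3-x_2 .
\end{align}
Under constant gains $u_i=d_iy_i$, the characteristic polynomial is $(s-1)(s^2-d_1d_2)$. Thus $s=1$ is a fixed mode, and no decentralized linear time-invariant controller stabilizes the plant, even asymptotically \cite{WD}. Neither station can affect its own output unless the other one acts.

Here $\cR_1=\cN_1$ is the $(x_2,x_3)$ plane and $\cR_2=\cN_2$ is the $x_1$ axis, so the plant is irreducible. Take, for instance, $\kappa=1$, $k_1=8/3$, and $k_2=7/3$. Theorem~\ref{thm:irreducible} gives $|X(t)|\le K|X(0)|e^{-T/(T-t)}$ for any pair of clocks. For given clocks, one constant $K$ serves all nearby time-invariant plants.

\section{Conclusion}
\label{sec:conclusion}
For linear interconnected systems with analytic coefficients, the cut condition is the only obstacle to decentralized prescribed-time stabilization. When it holds, first-order linear controllers chosen without a model achieve prescribed-time exponential convergence. The stations need only a common terminal instant and distinct blow-up exponents from a common interval.

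The results determine what is possible and do not provide a practical tuning. The constants in the proofs are extremely large, and the neighborhood in Theorem~\ref{thm:nonlinear} can be correspondingly small. Persistent measurement noise, a known limitation of time-varying prescribed-time designs \cite{ASHG}, is not covered. Neither are rough clocks or linear couplings that themselves blow up at $T$. It remains open how small the overshoot can be made on a given compact set of plants, and which nonlinear interconnections admit a global version of Theorem~\ref{thm:nonlinear}.

\begin{thebibliography}{99}
\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway, and M. Krsti\'c, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, pp. 243--251, 2017.
\bibitem{KKK} P. Krishnamurthy, F. Khorrami, and M. Krsti\'c, ``A dynamic high-gain design for prescribed-time regulation of nonlinear systems,'' \emph{Automatica}, vol. 115, 108860, 2020.
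\bibitem{ZS} B. Zhou and Y. Shi, ``Prescribed-time stabilization of a class of nonlinear systems by linear time-varying feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 12, pp. 6123--6130, 2021.
\bibitem{ZZD} K.-K. Zhang, B. Zhou, and G.-R. Duan, ``Global prescribed-time output feedback control of a class of uncertain nonlinear systems by linear time-varying feedback,'' \emph{Automatica}, vol. 165, 111680, 2024.
\bibitem{SYL} Y. Song, H. Ye, and F. L. Lewis, ``Prescribed-time control and its latest developments,'' \emph{IEEE Trans. Syst., Man, Cybern.: Syst.}, vol. 53, 2023.
\bibitem{ACVC} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{KKT} P. Krishnamurthy, F. Khorrami, and A. Tzes, ``Prescribed-time stability properties of interconnected systems,'' arXiv:2405.00224, 2024.
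\bibitem{YWS} H. Ye, C. Wen, and Y. Song, ``Decentralized prescribed-time control for interconnected nonlinear systems via output-feedback,'' \emph{Automatica}, 111571, 2024.
\bibitem{ZF} K.-K. Zhang and E. Fridman, ``Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems,'' arXiv:2610.38417, 2026.
\bibitem{WD} S.-H. Wang and E. J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 18, no. 5, 1973.
\bibitem{CM} J. P. Corfmat and A. S. Morse, ``Decentralized control of linear multivariable systems,'' \emph{Automatica}, vol. 12, no. 5, 1976.
\bibitem{KHY} H. Kobayashi, H. Hanafusa, and T. Yoshikawa, ``Controllability under decentralized information structure,'' \emph{IEEE Trans. Autom. Control}, vol. 23, no. 2, 1978.
\bibitem{AM} B. D. O. Anderson and J. B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol. 26, no. 5, pp. 1133--1139, 1981.
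\bibitem{GA} Z. Gong and M. Aldeen, ``Stabilization of decentralized control systems,'' \emph{J. Math. Syst., Estimation, Control}, vol. 7, no. 1, 1997.
\bibitem{Mar} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, no. 2, 1985.
\bibitem{KPT} P. P. Khargonekar, K. Poolla, and A. Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Autom. Control}, vol. 30, no. 11, 1985.
\bibitem{Mil} D. E. Miller, ``Near optimal LQR performance for a compact set of plants,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 9, 2006.
\bibitem{SK} A. Scheinker and M. Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 5, 2013.
\bibitem{MM} J. L. Massey and P. Mathys, ``The collision channel without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 2, 1985.
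\bibitem{BV} L. Barreira and C. Valls, \emph{Stability of Nonautonomous Differential Equations}. Springer, 2008.
\bibitem{SM} L. M. Silverman and H. E. Meadows, ``Controllability and observability in time-variable linear systems,'' \emph{SIAM J. Control}, vol. 5, no. 1, 1967.
\bibitem{ASHG} R. Aldana-L\'opez, R. Seeber, H. Haimovich, and D. G\'omez-Guti\'errez, ``On inherent limitations in robustness and performance for a class of prescribed-time algorithms,'' \emph{Automatica}, vol. 158, 111284, 2023.
\end{thebibliography}

\end{document}
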